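# WHEN USERS TRACK THEIR OWN EVIDENCE: THE PRICE OF FIXED REFERENCE POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform can discourage harmful behavior by scoring users against fixed reference policies and routing suspicious users away. A strategic user can compute the same score while acting. We ask how often benign users must be routed if every history-dependent policy is to be unprofitable, and whether fixed references attain this minimum. For every finite Markov decision process, we give the minimum exactly, through a recursion that mixes distributions over actions and averages quantiles over transitions. For ergodic processes and windows of length $m$, we then determine three optima up to constant factors. The best threshold on a fixed score has false-routing probability $m^{-1/2}\exp(-mI)$. The best function of any number of fixed scores has $m^{-3/2}\exp(-mI)$. The unrestricted optimum is $m^{-3/2-\chi}\exp(-mI)$, where $\chi$ is half the ratio of the evidence variance due to chance to that due to actions. This power can be arbitrarily large. An explicit router attains the optimal order by retuning one reference parameter within each window.

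## 1 INTRODUCTION

Deployed decision rules change the behavior they evaluate (Perdomo et al., 2020). In *When Decisions Induce Policies*, Anonymous (2027) studies a platform that scores each behavior window by the log-likelihood ratio of two fixed reference policies. The platform routes users whose score exceeds a threshold. If routing makes every harmful mode unprofitable, no-regret users abandon those modes, and the remaining governance cost is benign false routing.

That analysis takes the references and the menu of modes as given. Consider, however, an experienced player in a novice Mahjong pool. She can monitor her score, spend it on valuable decisions, and imitate a novice when little is at stake. Her menu contains every history-dependent policy. This raises a question about the evidence itself: *what does the platform lose by keeping its references fixed?*

Classical testing theory suggests that it loses little. Transition counts are sufficient for stationary policies, and enough fixed scores recover those counts. We show that against adaptive users the loss is a power of the window length, and we compute the power.

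**Contributions.**

1. **The exact cost of deterrence.** We solve the routing problem at every window length. The solution also gives the best long-run governance loss against no-regret users (Theorem 1 and Corollary 1).

2. **The limits of fixed references.** We identify the references that support deterrence by thresholding. We find the optimal orders for thresholds and for all routers based on transition counts (Theorems 2 and 3).

3. **A polynomial gain from adaptive references.** Our main result determines the unrestricted optimum up to constants. It improves on every count-based router by a factor of order $m^{\chi}$ (Theorem 4).

## 2 RELATED WORK

The closest strategic result is due to Harris et al. (2026). For a fixed policy acting on independent prompts, they show that a KL-regularized policy and its likelihood-ratio test form an equilibrium at leading order. In Markov decision processes, Santi et al. (2025) obtain error exponents for stationary attacks. Santi et al. (2026) prove a square-root law for history-dependent attacks under a KL budget. For composite testing with independent observations, Vera-Sigüenza & Esposito (2026) determine a polynomial prefactor, which a fixed likelihood ratio attains.

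The appearance of a KL-regularized policy in our exponent is consistent with this work. The new elements are the exact solution, the power $\chi$, and the resulting suboptimality of every count-based rule. Appendix A credits the techniques used in the proofs.

## 3 PRELIMINARIES

### 3.1 BEHAVIOR WINDOWS, ROUTERS, AND DETERRENCE

**Behavior and evidence.** The environment has finitely many states and actions, a transition kernel $P(s'\mid s,a)$, an initial state $s_{\rm in}$, and benefits $u(s,a)\in[0,1]$. Benign users follow a stationary policy $\pi_{\rm b}$ that is *positive*, meaning that every action has positive probability. A window is $\mathcal W=(s_1,a_1,\dots,s_m,a_m,s_{m+1})$, with $s_1=s_{\rm in}$. Its benefit, and its evidence under a positive stationary reference $\pi_{\rm h}$, are

$$G=\sum_{t=1}^m u(s_t,a_t),\qquad e=\sum_{t=1}^m\log\frac{\pi_{\rm h}(a_t\mid s_t)}{\pi_{\rm b}(a_t\mid s_t)}.\tag{1}$$

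**Routing and incentives.** A router assigns a routing probability $d(\mathcal W)\in[0,1]$. A strategic user either takes a safe option with zero loss, or follows any randomized, history-dependent policy $\rho$. The latter has loss

$$\ell(\rho;d)=\lambda\,\mathbb E_\rho d-\big(\mathbb E_\rho G/m-c\big).\tag{2}$$

Here $\lambda\ge1$ is the routing penalty and $c\in[0,1]$ is a participation cost.

**Definition 1 (Deterrence).** *A router deters if*

$$\lambda m\,\mathbb E_\rho d\ \ge\ \mathbb E_\rho G-mc\qquad\text{for every }\rho.\tag{3}$$

*Its false-routing probability is $F(d)=\mathbb E_{\rm b}d$. Write $F_m^\star$ for the minimum of $F$ over routers that deter.*

Condition (3) is the zero-gap condition of Anonymous (2027, Eq. 21), with all policies admitted as modes. That paper's analysis scale and a common externality coefficient can be absorbed into $c$ and $\lambda$.

### 3.2 SOFT-OPTIMAL REFERENCES AND TWO SOURCES OF VARIANCE

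The asymptotic results use the following assumption. For a positive stationary policy $\pi$, let $\langle f\rangle_\pi$ be the stationary mean of $f(s,a,s')$, and let $J(\pi)=\langle u\rangle_\pi$.

**Assumption 1 (Ergodicity and profitable deviation).** *The benign state chain is irreducible and aperiodic, and $J(\pi_{\rm b})<c<J(\pi)$ for some positive stationary $\pi$.*

Write $Ph(s,a)=\sum_{s'}P(s'\mid s,a)h(s')$. The soft Bellman equation is

$$\psi(\beta)+h_\beta(s)=\log\sum_a\pi_{\rm b}(a\mid s)\exp\{\beta u(s,a)+Ph_\beta(s,a)\},\qquad h_\beta(s_{\rm in})=0.\tag{4}$$

It defines the *soft-optimal* policy $\pi_\beta$ by

$$X_\beta(s,a):=\log\frac{\pi_\beta(a\mid s)}{\pi_{\rm b}(a\mid s)}=\beta u(s,a)+Ph_\beta(s,a)-h_\beta(s)-\psi(\beta).\tag{5}$$

Lemma 1 shows that the solution is unique and smooth, and that exactly one $\beta_*>0$ satisfies $J(\pi_{\beta_*})=c$. A subscript $*$ denotes this break-even policy. Let $e_\beta=\sum_tX_\beta(s_t,a_t)$, and put $g_\beta=\beta\,\partial_\beta h_\beta-h_\beta$. The function $g_\beta$ measures how a state affects expected future evidence.

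**Definition 2 (Rate and variance ratio).** *Set $I=\beta_*c-\psi(\beta_*)$ and*

$$\sigma_{\rm act}^2=\beta_*^2\psi''(\beta_*),\qquad \sigma_{\rm ch}^2=\big\langle(g_*(s')-Pg_*(s,a))^2\big\rangle_*,\qquad \chi=\frac{\sigma_{\rm ch}^2}{2\sigma_{\rm act}^2}.\tag{6}$$

Under $\pi_*$, the evidence $e_*$ has mean $I$ and variance $\sigma_{\rm act}^2+\sigma_{\rm ch}^2$ per step, asymptotically. The first variance comes from the user's actions and the second from chance.

## 4 METHODS

We first solve the problem exactly. We then compare fixed references with the unrestricted optimum. Asymptotic statements hold as $m\to\infty$ with the model fixed.

### 4.1 THE EXACT COST OF DETERRENCE

A user can favor good actions, but cannot choose the outcome of a given action. The following recursion reflects this difference. Let $\nu_{0,s}$ be the point mass at zero, and let $q_{n,s}$ be the quantile function of $\nu_{n,s}$. Define $\nu_{n,s,a}$ through its quantile function $q_{n,s,a}$, and then mix:

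$$q_{n,s,a}=u(s,a)+\sum_{s'}P(s'\mid s,a)\,q_{n-1,s'},\qquad \nu_{n,s}=\sum_a\pi_{\rm b}(a\mid s)\,\nu_{n,s,a}.\tag{7}$$

**Theorem 1 (Exact optimum).** *For every $m$, without Assumption 1,*

$$F_m^\star=\frac1{\lambda m}\int(y-mc)_+\,\nu_{m,s_{\rm in}}(dy).\tag{8}$$

One distribution therefore solves the problem for all costs and penalties. Appendix B.1 constructs an optimal router $d^\star$ and a matching user policy.

The same quantity governs repeated interaction. In round $t$, let the platform use $d_t$ and the user choose a mixture of policies and the safe option. Let $H_t$ be the probability that the user is active and unrouted. Following Anonymous (2027), define

$$\overline L_T=\frac1T\sum_{t=1}^T\big[C_{\rm b}F(d_t)+C_{\rm h}H_t\big],$$

where $C_{\rm b},C_{\rm h}>0$ include the population shares. Let $R(T)$ be the user's external regret for (2), and put $z_m=\nu_{m,s_{\rm in}}((mc,\infty))$.

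**Corollary 1 (Optimal governance loss).** *If $C_{\rm b}z_m\le\lambda C_{\rm h}$, every run of every adaptive platform satisfies*

$$\overline L_T\ge C_{\rm b}\big(F_m^\star-R(T)_+/T\big).$$

*For $0<\eta\le1$, the fixed router $(1-\eta)d^\star+\eta$ gives*

$$\overline L_T\le C_{\rm b}(F_m^\star+\eta)+\frac{C_{\rm h}R(T)}{\lambda\eta T}.$$

*Under Assumption 1, the condition on $z_m$ holds for all large $m$.*

### 4.2 THE LIMITS OF FIXED REFERENCES

The next theorem asks which score a threshold rule should use.

**Theorem 2 (Thresholds).** *Suppose Assumption 1 holds.*

*(a) Fix any function $f(s,a,s')$. Deterring routers of the form $\mathbf 1\{\sum_tf(s_t,a_t,s_{t+1})\ge\theta_m\}$ have $F=\Omega(m^{-1/2}\exp(-mI))$. A threshold on $e_*$ attains this order.*

*(b) If $\pi_{\rm h}=\pi_\beta$ for some $\beta>0$, then thresholds on its evidence deter with $F\to0$. For every other positive stationary reference, there is $c_0>J(\pi_{\rm b})$ such that, when $c<c_0$, all deterring thresholds have $F\to1$.*

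An accurate model of expert behavior can thus be a poor reference. Unless it is soft-optimal, some policy earns more than a benign user while producing less evidence.

A platform might respond by combining many references and randomizing its decision. Call a router *count-based* if it depends only on the number of occurrences of each transition $(s,a,s')$. This class contains every function of the outcome $G$ and of any number of stationary reference scores. The function and the references may depend on $m$.

**Theorem 3 (Count-based routers).** *Under Assumption 1, the smallest false-routing probability of a count-based router that deters is*

$$\Theta\big(m^{-3/2}\exp(-mI)\big).$$

*For a suitable constant $C$, the router $\min\{1,(e_*-mI+C)_+/(\beta_*\lambda m)\}$ attains this order.*

Replacing the threshold by a ramp saves a factor of order $m$. Additional fixed references save at most a constant factor.

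### 4.3 OPTIMAL ROUTING WITH AN ADAPTIVE REFERENCE

It remains to ask whether the order of events is useful.

**Theorem 4 (Unrestricted optimum).** *Under Assumption 1,*

$$F_m^\star=\Theta\big(m^{-3/2-\chi}\exp(-mI)\big).$$

*Hence count-based routers are optimal up to constants if and only if $\sigma_{\rm ch}^2=0$.*

The proof treats evidence as a budget that the user exchanges for benefit. Chance keeps changing her opportunities, so she must keep revising the exchange rate. With $n$ steps left, a revision costs order $1/n$ in benefit. These costs sum to a multiple of $\log m$, which becomes a power of $m$ in false-routing probability.

The router follows the same calculation. It uses a reference $\pi_{\beta_n}$ and updates $\beta_n$ after each transition by solving one scalar equation, (15). Appendix B.5 gives the construction and the matching lower bound.

The separation requires adaptive users. For stationary users, replacing $d$ by its conditional expectation given the counts preserves every routing probability. When $\chi>0$ and $m$ is large, Theorems 3 and 4 show that applying this operation to $d^\star$ destroys deterrence.

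## 5 A WORKED EXAMPLE

**Setting.** Each new state is independently an *opportunity* with probability $\alpha\in(0,1)$, and is otherwise *idle*. There are two actions. One gives benefit 1 at an opportunity, and all other benefits are zero. A benign user takes the rewarding action with probability $x$. Let $c=\alpha y$, where $0<x<y<1$.

**The price of fixed references.** The break-even policy takes the rewarding action with probability $y$. Writing $\mathrm{kl}$ for binary relative entropy, (4) and (6) give

$$\beta_*=\log\frac{y(1-x)}{x(1-y)},\qquad I=\alpha\,\mathrm{kl}(y,x),\qquad \chi=\frac{(1-\alpha)\,\mathrm{kl}(y,x)^2}{2\beta_*^2\,y(1-y)}.$$

Table 1: Values for $\alpha=0.1$ and $x=0.01$.

| $y$ | $I$ | $\chi$ |
|---|---|---|
| 0.50 | 0.161 | 0.22 |
| 0.90 | 0.382 | 1.58 |
| 0.99 | 0.450 | 10.91 |

As $y\uparrow1$, $\chi\to\infty$. Two states and two actions therefore suffice for an arbitrarily large polynomial gap.

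**Stylistic evidence.** Every soft-optimal policy agrees with $\pi_{\rm b}$ in the idle state. A reference that differs there falls under the failure case of Theorem 2(b). The user can cancel evidence by exaggerating benign habits when nothing is at stake.

## 6 CONCLUSIONS

We determined the false routing needed to deter every policy. A threshold on the break-even reference has the optimal exponential rate, and a ramp improves it by a factor of order $m$. A further factor of order $m^\chi$ is available only to routers that use the order of events.

**Limitations and outlook.** The platform knows the kernel, the benefits, and a single benign policy. Corollary 1 does not cover interactions between strategic users. The asymptotic constants depend on the model, and we do not identify them or estimate the gain at practical window lengths.

## REPRODUCIBILITY STATEMENT

Appendix B proves all results. Table 1 evaluates the displayed formulas, and no simulations are used.

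## A ADDITIONAL RELATED WORK

### A.1 MONITORING AND INCENTIVES

Holmström & Milgrom (1987) emphasize that an agent who observes accumulated performance can exploit nonlinear incentives. Frick et al. (2023) show that binary contracts attain the optimal exponential rate when an agent chooses once among finitely many actions. Liu et al. (2025) show that linear contracts outperform binary ones with continuous effort. These results anticipate the advantage of a ramp over a threshold. Karabag et al. (2022) design deceptive policies by minimizing divergence from a reference.

### A.2 SOURCES OF THE TECHNIQUES

With deterministic transitions, the user in Theorem 1 is the quantilizer of Taylor (2016). Our recursion combines the tail-level splitting of Pflug & Pichler (2016) with the comonotone stop-loss decomposition of Dhaene et al. (2002).

Subtracting a chance martingale is standard in agent evaluation (Zinkevich et al., 2006) and information relaxation (Brown et al., 2010). Neu et al. (2017) discuss average-reward regularized control. The change-of-measure estimate (12) follows the method of Bahadur & Rao (1960).

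Re-solving a budget problem, and the logarithmic loss that results, are familiar in online allocation (Lueker, 1998; Jasin, 2014; Bray, 2019). Here we need the exact logarithmic coefficient and a remainder with bounded exponential moments.

## B THEORETICAL ANALYSIS

Section B.1 proves the exact formula, and Section B.2 collects common tools. Sections B.3–B.5 prove the three asymptotic results. The letter $C$ denotes a positive constant that is independent of $m$ and may change between lines.

### B.1 THE EXACT OPTIMUM AND GOVERNANCE LOSS

*Proof of Theorem 1.* In the inductions, $G$ is the benefit of an $n$-step continuation from $s$.

**Step 1: split an allowance across chance outcomes.** Fix $n,s,a$ and $x'\in\mathbb R$. We claim that there are $x_{s'}\ge\min\{x',0\}$ with $\sum_{s'}P(s'\mid s,a)x_{s'}=x'$, such that for every $v\in(0,1)$ the differences $q_{n-1,s'}(v)-x_{s'}$ are all nonnegative or all nonpositive.

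The vectors $(q_{n-1,s'}(v))_{s'}$ form a finite, nonnegative, coordinatewise ordered set. Join the origin and these vectors in increasing order by line segments. Extend both ends by rays parallel to the all-ones vector. The $P(\cdot\mid s,a)$-average takes every real value on this curve. A point with average $x'$ has the required properties.

**Step 2: construct a router.** For each $n,s$ and $x\in\mathbb R$, we construct a function $Y$ of the continuation with

$$\mathbb E_\rho Y=x\quad(\forall\rho),\qquad \mathbb E_{\rm b}(G-Y)_+=\int(y-x)_+\,\nu_{n,s}(dy),\qquad G-Y\le n+(-x)_+.$$

For $n=0$, take $Y=x$. Otherwise, after action $a$, apply Step 1 to $x'=x-u(s,a)$. After reaching $s'$, set $Y=u(s,a)+Y'$, where $Y'$ is the function for $(n-1,s',x_{s'})$.

The first and third properties follow by induction. The second follows from (7), since positive parts add when their arguments have a common sign.

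Now take $(n,s,x)=(m,s_{\rm in},mc)$. The function $d^\star=(G-Y)_+/(\lambda m)$ lies in $[0,1]$, satisfies (3), and attains the value in (8).

**Step 3: construct a user.** For each $n,s$ and $z\in[0,1]$, there is a policy $\rho$ with

$$z\,\mathbb P_\rho\le\mathbb P_{\rm b},\qquad z\,\mathbb E_\rho G=\int_{1-z}^1q_{n,s}(v)\,dv.$$

The cases $n=0$ and $z=0$ are trivial. Otherwise, the top mass $z$ of $\nu_{n,s}$ consists of top masses $z_a$ of its components, with $\sum_a\pi_{\rm b}(a\mid s)z_a=z$. An atom at the cutoff is divided proportionally. Choose $a$ with probability $\pi_{\rm b}(a\mid s)z_a/z$, and continue at level $z_a$ from every successor. Both properties follow by induction and (7).

Let $\rho^\star$ be this policy for $(m,s_{\rm in},z_m)$. Every deterring router satisfies

$$\lambda mF(d)\ge z_m\lambda m\,\mathbb E_{\rho^\star}d\ge z_m(\mathbb E_{\rho^\star}G-mc)=\int(y-mc)_+\,\nu_{m,s_{\rm in}}(dy).\qquad\square$$

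*Proof of Corollary 1.* Let $\bar d$ and $\bar H$ be time averages. The user's loss in round $t$ is at least $-H_t$, so $-\bar H\le\ell(\rho^\star;\bar d)+R(T)/T$. Step 3 gives $z_m\ell(\rho^\star;\bar d)\le\lambda(F(\bar d)-F_m^\star)$. Therefore

$$F(\bar d)+\frac{z_m}{\lambda}\bar H\ge F_m^\star-\frac{z_mR(T)}{\lambda T},$$

which implies the lower bound.

Under $(1-\eta)d^\star+\eta$, each policy has loss at least $\lambda\eta$ times its unrouted probability. Comparison with the safe option, as in Anonymous (2027, Theorem 1), gives $\lambda\eta\sum_tH_t\le R(T)$. This proves the upper bound.

Finally, fix $c'\in(J(\pi_{\rm b}),c)$. By (8), $z_m\le\lambda F_m^\star(c')/(c-c')$, where $F_m^\star(c')$ is the optimum at cost $c'$. This tends to zero by Theorem 4. $\square$

### B.2 COMMON TOOLS

Assumption 1 holds from now on. We use two standard facts about finite, irreducible, aperiodic chains.

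- For each $f$ and positive stationary $\pi$, the Poisson equation has a solution $\varphi$. That is, $f-\langle f\rangle_\pi+\varphi(s')-\varphi(s)$ has mean zero given $s$ under $\pi$.
- If an additive functional has positive asymptotic variance, its standardized distribution function is uniformly within $C/\sqrt m$ of the normal one (Nagaev, 1961).

**Lemma 1 (Soft-optimal references).** *Equation (4) has a unique solution, which is smooth in $\beta$. Moreover, $\psi'(\beta)=J(\pi_\beta)$ and $\psi''>0$, and $\beta_*>0$ exists and is unique.*

*Proof.* Evaluating (4) at a maximum and a minimum of $h_\beta$ gives $|\psi|\le|\beta|$. Jensen's inequality then gives $h_\beta\ge P_{\rm b}h_\beta-2|\beta|$, where $P_{\rm b}$ is the benign state kernel. Following positive-probability paths from a minimizer yields $\max h_\beta-\min h_\beta\le C|\beta|$. In particular, zero is the only solution at $\beta=0$.

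The Jacobian in $(\psi,h)$ is $(b,\varphi)\mapsto b+\varphi-P_{\pi_\beta}\varphi$. By irreducibility, it is invertible under the normalization $\varphi(s_{\rm in})=0$. The implicit function theorem and the preceding bounds continue every solution uniquely and smoothly over $\mathbb R$. This proves existence and uniqueness.

Put $A_\beta=\partial_\beta X_\beta$. Differentiating $\sum_a\pi_{\rm b}\exp X_\beta=1$ twice gives

$$\mathbb E_{\pi_\beta}[A_\beta\mid s]=0,\qquad \mathbb E_{\pi_\beta}[A_\beta^2+\partial_\beta A_\beta\mid s]=0.$$

Stationary averaging yields $\psi'=J(\pi_\beta)$ and $\psi''=\langle A_\beta^2\rangle_{\pi_\beta}$. If $A_\beta\equiv0$, all positive stationary policies have the same $J$, contrary to Assumption 1.

Finally, averaging (5) under any such $\pi$ gives $\beta J(\pi)-\psi(\beta)\le\log(1/\min\pi_{\rm b})$. Thus $\psi'$ eventually exceeds $c$, while $\psi'(0)<c$. $\square$

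**Variance decomposition.** Let $\kappa(\beta)=\beta\psi'(\beta)-\psi(\beta)$. Then $\kappa'=\beta\psi''$, so $\kappa>0$ for $\beta>0$, and $\kappa(\beta_*)=I$. Substitution in (5) gives

$$D_\beta:=X_\beta-\kappa(\beta)+g_\beta(s')-g_\beta(s)=\beta A_\beta+\big[g_\beta(s')-Pg_\beta(s,a)\big].\tag{9}$$

Under $\pi_\beta$, the last two terms are orthogonal and have mean zero given $s$. Hence $e_*$ has asymptotic variance $\langle D_*^2\rangle_*=\sigma_{\rm act}^2+\sigma_{\rm ch}^2>0$ per step.

**Chance corrections.** For $\beta>0$, define $\Delta_\beta=[h_\beta(s')-Ph_\beta(s,a)]/\beta$. It has mean zero given $(s,a)$. By (5),

$$\beta(u-\Delta_\beta)=X_\beta+\psi(\beta)+h_\beta(s)-h_\beta(s').\tag{10}$$

Summing at $\beta_*$ gives, uniformly over all policies,

$$\beta_*(\mathbb E_\rho G-mc)=\mathbb E_\rho e_*-mI+O(1).\tag{11}$$

**Lemma 2 (Deterrence by chance correction).** *Let $M$ be the sum of the corrections $\Delta_\beta$ along a window. At each step, $\beta$ may be a function of the preceding history, with values in a fixed compact subset of $(0,\infty)$. For large $m$, the router*

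$$d=\min\{1,(G-M-mc+1)_+/(\lambda m)\}$$

*deters.*

*Proof.* Under every policy, the corrections are bounded martingale differences. Put $Y=G-M-mc+1$. Since $G\le m$ and $\lambda\ge1$,

$$\lambda md\ge\min\{m,Y\}\ge Y-(1-mc-M)_+.$$

Because $c>0$, Azuma's inequality bounds the expectation of the last term by 1 for large $m$, uniformly in $\rho$. Taking expectations proves (3). $\square$

**Tail estimates.** By the normal approximation, $\mathbb P_*(e_*-mI\in[x,x+1])\le C/\sqrt m$ for all $x$. It also gives a constant $C_0$ such that $\mathbb P_*(e_*-mI\in[x,x+C_0])\ge1/\sqrt m$ for fixed $x$ and large $m$. Use $d\mathbb P_{\rm b}=\exp(-e_*)\,d\mathbb P_*$ and sum over unit intervals. For each fixed $x$,

$$\begin{aligned}\mathbb P_{\rm b}(e_*\ge mI+x)&=\Theta\big(m^{-1/2}\exp(-mI)\big),\\ \mathbb E_{\rm b}(e_*-mI-x)_+&=O\big(m^{-1/2}\exp(-mI)\big).\end{aligned}\tag{12}$$

**Steering the score.** Put $\bar x=\max|X_*|$. The stationary mean of $X_*$ under $\pi_{2\beta_*}$ is $I^+=\beta_*\psi'(2\beta_*)-\psi(\beta_*)>I$. Let $\bar I=(I+I^+)/2$.

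**Lemma 3 (Steering).** *For every starting state, horizon $n$, and target $y\in[0,n\bar I]$, some policy accumulates $X_*$-evidence at most $y$ surely and at least $y-C$ in expectation. The constant is independent of $n$ and $y$.*

*Proof.* When the gap to the target is at least $\bar x$, play $\pi_{2\beta_*}$, and call this step a push. Otherwise choose an action with $X_*\le0$, which exists in every state. The gap never becomes negative.

Let $\varphi$ solve the Poisson equation for $X_*$ under $\pi_{2\beta_*}$. Define a martingale $Z$ with increment $X_*-I^++\varphi(s')-\varphi(s)$ at pushes and zero elsewhere.

Suppose the final run of pushes has length $j\ge0$. The gap at its start is at most $2\bar x$, unless $j=n$, in which case it is at most $j\bar I$. The final gap is therefore at most

$$C+\max_{0\le j\le n}\big[Z_{n-j}-Z_n-j(I^+-\bar I)\big].$$

By Azuma's inequality, this maximum exceeds $x>0$ with probability at most

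$$\sum_{j\ge1}\exp\Big\{-\frac{(x+j(I^+-\bar I))^2}{Cj}\Big\}\le C\exp(-x/C).$$

Its expectation is bounded. $\square$

### B.3 PROOF OF THE THRESHOLD BOUNDS

*Proof of Theorem 2.* **Step 1: upper bounds.** Apply Lemma 2 with constant $\beta>0$. By (10), the resulting router is at most $\mathbf 1\{e_\beta\ge m(\beta c-\psi(\beta))-C\}$, so this threshold deters.

Under $\pi_{\rm b}$, $e_\beta/m$ converges to $\beta J(\pi_{\rm b})-\psi(\beta)<\beta c-\psi(\beta)$. Hence $F\to0$. At $\beta_*$, (12) gives the order claimed in (a).

**Step 2: scores not aligned with $X_*$.** Each $\pi_\beta$ with $\beta>\beta_*$ must be routed with probability bounded away from zero. The law of large numbers, followed by $\beta\downarrow\beta_*$, gives $\limsup\theta_m/m\le\langle f\rangle_*$.

Let $\mathcal E$ be the set of transitions with $P(s'\mid s,a)>0$, and let $\mu$ be the stationary law of $\pi_*$ on $\mathcal E$. Let $\mathcal Z$ consist of the signed measures on $\mathcal E$ with zero total mass and equal $s$- and $s'$-marginals.

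Suppose some $\zeta\in\mathcal Z$ has $\zeta(f)>0>\zeta(X_*)$. For small $\epsilon>0$, $\mu+\epsilon\zeta$ is the stationary transition law of an irreducible chain. Its relative entropy rate with respect to the benign chain is

$$I'=I+\epsilon\zeta(X_*)+O(\epsilon^2)<I.$$

With probability tending to one, this chain produces a routed window whose log-likelihood ratio is $mI'+o(m)$. Thus $F\ge\exp(-mI'-o(m))$, which exceeds the claimed bound.

**Step 3: aligned scores.** Since $I^+>I$, $X_*$ is a nonzero linear functional on $\mathcal Z$. If no such $\zeta$ exists, then $f=rX_*$ on $\mathcal Z$ for some $r\ge0$. Equivalently,

$$f=rX_*+b+\varphi(s')-\varphi(s)$$

for some $b$ and $\varphi$.

If $r=0$, routing depends only on the final state. Some final state must be routed, so $F$ is bounded away from zero.

If $r>0$, apply Lemma 3 with target $mI+\omega$, where $\omega$ is a large constant. By (11), the resulting policy has expected benefit above $mc$. Hence some window with $e_*\le mI+\omega$ is routed. Every window with $e_*\ge mI+\omega+2\|\varphi\|_\infty/r$ is then routed, and (12) proves (a).

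**Step 4: other references.** Let $f=\log(\pi_{\rm h}/\pi_{\rm b})$. Let $\mathcal Z_0$ consist of the signed state–action measures that annihilate constants and all functions $P\varphi-\varphi$. By Assumption 1, $u$ is nonzero on $\mathcal Z_0$.

Suppose $f=\beta u$ on $\mathcal Z_0$ for some $\beta\ge0$. Then $f=\beta u+P\varphi-\varphi-b$. The normalization of $\pi_{\rm h}$ is precisely (4), so $\pi_{\rm h}=\pi_\beta$. If $\beta=0$, the evidence is constant, and a deterring threshold routes everyone for large $m$.

Otherwise, some $\zeta\in\mathcal Z_0$ has $\zeta(u)>0>\zeta(f)$. Add a small multiple of $\zeta$ to the benign stationary state–action law. The result is the stationary law of a positive policy $\rho$ with

$$c_0:=J(\rho)>J(\pi_{\rm b}),\qquad\langle f\rangle_\rho<\langle f\rangle_{\pi_{\rm b}}.$$

For $c<c_0$, deterring $\rho$ forces $\limsup\theta_m/m\le\langle f\rangle_\rho$. The benign user is then routed with probability tending to one. $\square$

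### B.4 PROOF OF THE COUNT-BASED BOUND

*Proof of Theorem 3.* The upper bound follows from Lemma 2, (10), and (12). For the lower bound, we construct a profitable policy that, outside a negligible event, makes no count vector more than $C\sqrt m\exp(mI)$ times as likely as it is for a benign user.

Let $N_t\in\mathbb Z^{\mathcal E}$ be the counts after $t$ steps, and put $p=|\mathcal E|-|\mathcal S|$, where $\mathcal S$ is the state set.

**Step 1: estimate count probabilities.** Whittle's formula (Whittle, 1955; Billingsley, 1961) counts the state paths with given endpoints and compatible transition counts $n_{ss'}$. If all row sums $n_s$ are positive, their number is $\prod_sn_s!/\prod_{s,s'}n_{ss'}!$ times a cofactor of $(\delta_{ss'}-n_{ss'}/n_s)$.

After including actions, $\mathbb P_*(N_t=N)$ is this cofactor times one multinomial probability for each state. Near $N/t=\mu$, the cofactor is bounded above and away from zero, by the matrix-tree theorem and continuity. Apply Stirling's formula and bound each multinomial relative entropy by its chi-square divergence. For attainable $N$ with $N/t$ in a fixed neighborhood of $\mu$, this gives

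$$C^{-1}t^{-p/2}\exp\big(-C\|N-t\mu\|_1^2/t\big)\le\mathbb P_*(N_t=N)\le Ct^{-p/2}.\tag{13}$$

The Poisson equation and Azuma's inequality also give

$$\mathbb P_*\big(\|N_{t+n}-N_t-n\mu\|_1\ge x\big)\le C\exp\big(-x^2/(Cn)\big).\tag{14}$$

**Step 2: choose a switching time.** Put $w=\lceil\sqrt m\rceil$, $L=\lceil\log m\rceil$, and $t_j=m-jw$. Fix $\epsilon\in(0,1]$ with $2\epsilon\bar x<\min\{I,\bar I-I\}$.

Play $\pi_*$ and inspect the times $t_L,\dots,t_1$ in order. Switch at the first one satisfying

$$\|N_{t_j}-t_j\mu\|_1\ge\epsilon(j-1)w.$$

This occurs by $j=1$. Call the selected index $\Lambda$. Let $\mathcal G$ be the event that the deviation at the switch is at most $\epsilon(\Lambda+1)w$.

Failure of $\mathcal G$ requires either a deviation above $\epsilon Lw$ at $t_L$, or a deviation above $\epsilon w$ within one block of length $w$. By (14),

$$\mathbb P(\mathcal G^c)\le C\exp(-L^2/C)+CL\exp(-w/C)=o(1/m).$$

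Also $\mathbb P(\Lambda=j)\le C\exp(-(j-1)^2/C)$, so $\mathbb E\Lambda^2\le C$.

**Step 3: finish profitably.** Let $H$ and $\omega$ be constants, to be chosen in that order. Write $e^{(j)}$ for the $X_*$-evidence accumulated by $t_j$. On $\mathcal G\cap\{\Lambda=j\}$, use Lemma 3 for the last $jw$ steps, with target

$$y=mI+\omega-Hj^2-\lceil e^{(j)}\rceil.$$

We have $|y-jwI|\le2\epsilon\bar xjw+1+\omega+Hj^2$, so $y\in[0,jw\bar I]$ for large $m$. Outside $\mathcal G$, continue with $\pi_*$. Call the resulting policy $\rho$.

On $\mathcal G\cap\{\Lambda=j\}$, its final evidence is at most $mI+\omega-Hj^2$. Overall,

$$\mathbb E_\rho e_*\ge mI+\omega-H\,\mathbb E\Lambda^2-C.$$

For any fixed $H$, (11) therefore lets us choose $\omega$ so that $\mathbb E_\rho G\ge mc+2$.

**Step 4: compare count distributions.** Fix $j$ and work on $\mathcal G\cap\{\Lambda=j\}$. The continuation depends on the past only through the current state and $\lceil e^{(j)}\rceil$. This pair has at most $Cjw$ possible values.

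Fix a final count $N$. For each value of the pair and each continuation count, the required count at the switch is determined. By (13), it has probability at most $Cm^{-p/2}$. Averaging over continuation counts and summing over the pair gives

$$\mathbb P_\rho(N_m=N,\ \mathcal G,\ \Lambda=j)\le Cjw\,m^{-p/2}.$$

Any $N$ reached on this event has $\|N-m\mu\|_1\le4jw$. The evidence $e_*$ is a function of $N$, so (13) gives

$$\mathbb P_{\rm b}(N_m=N)=\exp(-e_*(N))\,\mathbb P_*(N_m=N)\ge C^{-1}m^{-p/2}\exp\{-mI-\omega+(H-C_1)j^2\}.$$

Here $C_1$ does not depend on $H$ or $\omega$. Choose $H=C_1+1$. Since $\sum_jj\exp(-j^2)<\infty$, summation over $j$ yields

$$\mathbb P_\rho(N_m=N,\ \mathcal G)\le C\sqrt m\,\exp(mI)\,\mathbb P_{\rm b}(N_m=N).$$

If a count-based router deters, then

$$2\le\lambda m\,\mathbb E_\rho d\le C\lambda m^{3/2}\exp(mI)F(d)+o(1).\qquad\square$$

### B.5 PROOF OF THE UNRESTRICTED BOUND

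One construction supplies both the router and the user. In this section, time is indexed by the number of remaining steps. The window is $(s_m,a_m,\dots,s_1,a_1,s_0)$, with $s_m=s_{\rm in}$. Put $\gamma=\tfrac12+\chi$ and

$$\Psi_n(s,\beta)=n\psi(\beta)+h_\beta(s),\qquad K_n(s,\beta)=\beta\,\partial_\beta\Psi_n-\Psi_n=n\kappa(\beta)+g_\beta(s).$$

*Proof of Theorem 4.* **Step 1: define the adaptive reference.** Let $\eta=\beta_*/4$ and $\mathcal B=[\beta_*-2\eta,\beta_*+2\eta]$. For a constant $\omega\ge0$, start at

$$\beta_m=\beta_*+\frac{\gamma\log m+\omega}{m\beta_*\psi''(\beta_*)}.$$

Throughout, $m$ is large depending on $\omega$, and the constants $C$ do not depend on $\omega$. After each transition, choose $\beta_{n-1}\in\mathcal B$ by

$$K_{n-1}(s_{n-1},\beta_{n-1})=K_n(s_n,\beta_n)-X_{\beta_n}(s_n,a_n).\tag{15}$$

Stop updating at the first index $\tau$ at which either $|\beta_\tau-\beta_*|>\eta$ or $\tau=n_0$, where $n_0$ is a large constant. Set $\beta_n=\beta_\tau$ for $n\le\tau$.

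To check that the update is defined, write $D_n=D_{\beta_n}(s_n,a_n,s_{n-1})$. By (9), the right side of (15) is $K_{n-1}(s_{n-1},\beta_n)-D_n$. On $\mathcal B$, we have $\partial_\beta K_{n-1}=n\beta\psi''(\beta)+O(1)$, and $D_n$ is bounded. For large $n_0$, there is therefore a unique solution, and

$$\beta_{n-1}-\beta_n=-\frac{D_n}{n\beta_n\psi''(\beta_n)}+O(n^{-2})\qquad(n>\tau).\tag{16}$$

We also take $n_0$ large enough that $K_n\ge0$ on $\mathcal B$ for all $n\ge n_0$.

Let $\mathbb Q$ be the law of the policy that plays $\pi_{\beta_n}$. Its log-likelihood ratio against $\mathbb P_{\rm b}$ is $e_Q=\sum_nX_{\beta_n}(s_n,a_n)$. Write

$$k_n=K_n(s_n,\beta_n),\qquad V_n=\partial_\beta\Psi_n(s_n,\beta_n).$$

The initialization gives

$$k_m=mI+\gamma\log m+\omega+o(1),\qquad V_m=mc+\frac{\gamma\log m+\omega}{\beta_*}+o(1).\tag{17}$$

**Step 2: derive a pathwise identity.** Let $u_n$ and $\Delta_n$ be the benefit and the correction $\Delta_{\beta_n}$ at step $n$. Put $M=\sum_n\Delta_n$. For $n>\tau$, abbreviate $\Psi=\Psi_{n-1}(s_{n-1},\cdot)$ and define

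$$B_n=\frac{\Psi(\beta_n)-\Psi(\beta_{n-1})-(\beta_n-\beta_{n-1})\Psi'(\beta_{n-1})}{\beta_n}.$$

Equations (10) and (15) give

$$\beta_n(u_n-\Delta_n)=k_n-k_{n-1}+\Psi_n(s_n,\beta_n)-\Psi(\beta_n).$$

Substituting $k_n=\beta_nV_n-\Psi_n(s_n,\beta_n)$, and likewise for $k_{n-1}$, yields

$$u_n-\Delta_n=V_n-V_{n-1}-B_n\qquad(n>\tau).\tag{18}$$

The evidence accumulated before updating stops is $k_m-k_\tau$. Summing (10) over the remaining steps therefore gives

$$\beta_\tau\sum_{n\le\tau}(u_n-\Delta_n)=e_Q-k_m+\beta_\tau V_\tau-h_{\beta_\tau}(s_0).$$

Consequently, on every window,

$$G-M=V_m-\sum_{n>\tau}B_n+\frac{e_Q-k_m}{\beta_\tau}+O(1).\tag{19}$$

**Step 3: evaluate the cost of retuning.** Let $\|Y\|_{\rm sg}=\inf\{t>0:\mathbb E_{\mathbb Q}\exp(Y^2/t^2)\le2\}$ be the sub-Gaussian norm. We claim that

$$\xi:=\sum_{n>\tau}B_n-\frac{\gamma}{\beta_*}\log m\qquad\text{satisfies}\qquad\|\xi\|_{\rm sg}\le C.\tag{20}$$

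Under $\mathbb Q$, the $D_n$ are bounded martingale differences, and $\{n>\tau\}$ is known before step $n$. Apply Azuma's inequality to (16), using $\sum_{j>n}j^{-2}\le1/n$ and $|\beta_m-\beta_*|\le m^{-1/2}$. This gives

$$\|\beta_n-\beta_*\|_{\rm sg}\le Cn^{-1/2}\qquad(1\le n\le m).\tag{21}$$

For $n>n_0$, the event $\tau\ge n$ implies $|\beta_n-\beta_*|>\eta$. Hence $\mathbb Q(\tau\ge n)\le2\exp(-n/C)$. In particular, $\mathbb E_{\mathbb Q}\tau\le C$ and $\|\log\tau\|_{\rm sg}\le C$.

Define $W_\beta=D_\beta^2/(2\beta^3\psi''(\beta))$, and let $W_n$ be its value at step $n$ with parameter $\beta_n$. Taylor's theorem and (16) give $B_n=W_n/n+O(n^{-2})$. By (9),

$$\langle W_*\rangle_*=\frac{\sigma_{\rm act}^2+\sigma_{\rm ch}^2}{2\beta_*\sigma_{\rm act}^2}=\frac{\gamma}{\beta_*}.$$

Let $\varphi$ solve the Poisson equation for $W_*$ under $\pi_*$, and put

$$U_n=W_n-\gamma/\beta_*+\varphi(s_{n-1})-\varphi(s_n).$$

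Summation by parts shows that $\sum_n[\varphi(s_{n-1})-\varphi(s_n)]/n=O(1)$. Therefore

$$\xi=\sum_{n=1}^m\frac{U_n}{n}+O(1+\log\tau).$$

Let $\bar U_n$ be the conditional mean of $U_n$ under $\mathbb Q$ before step $n$. It vanishes when $\beta_n=\beta_*$, so smoothness gives $|\bar U_n|\le C|\beta_n-\beta_*|$. Azuma's inequality and (21) now give, respectively,

$$\Big\|\sum_n\frac{U_n-\bar U_n}{n}\Big\|_{\rm sg}\le C\Big(\sum_nn^{-2}\Big)^{1/2},\qquad \Big\|\sum_n\frac{\bar U_n}{n}\Big\|_{\rm sg}\le C\sum_nn^{-3/2}.$$

Both are bounded, which proves (20).

**Step 4: construct the router.** Take $\omega=0$ and put $Y=G-M-mc+1$. By Lemma 2,

$$d=\min\{1,Y_+/(\lambda m)\}$$

deters. Equations (17) and (19) give $Y\le(e_Q-k_m)/\beta_\tau+|\xi|+C$. Since $Y_+\le\exp(\beta_\tau Y)/\beta_\tau$, a change of measure and (20) yield

$$\mathbb E_{\rm b}Y_+=\mathbb E_{\mathbb Q}\big[\exp(-e_Q)Y_+\big]\le C\exp(-k_m)\,\mathbb E_{\mathbb Q}\exp(C|\xi|)\le Cm^{-\gamma}\exp(-mI).$$

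Thus $F_m^\star\le Cm^{-1-\gamma}\exp(-mI)$.

**Step 5: construct the user.** Let $\rho$ play $\pi_{\beta_n}$ while $n>\tau$, and $\pi_{\rm b}$ afterward. On every window,

$$\log\frac{d\mathbb P_\rho}{d\mathbb P_{\rm b}}=k_m-k_\tau\le k_m.$$

Its law agrees with $\mathbb Q$ until updating stops. Benefits are nonnegative, the stopped sum of corrections has mean zero, and $|V_\tau|\le C\tau$. Hence (17), (18), and (20) give

$$\mathbb E_\rho G\ge V_m-\mathbb E_{\mathbb Q}V_\tau-\mathbb E_{\mathbb Q}\sum_{n>\tau}B_n\ge mc+\frac{\omega}{\beta_*}-C.$$

Choose the constant $\omega$ so that this is at least $mc+1$. Every deterring router then satisfies

$$1\le\lambda m\,\mathbb E_\rho d\le\lambda m\exp(k_m)F(d).$$

By (17), $F_m^\star\ge C^{-1}m^{-1-\gamma}\exp(-mI)$. Since $1+\gamma=\tfrac32+\chi$, the two bounds prove the theorem. $\square$
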